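# Uniform Saturation and Discretization in Linear Semi-Infinite Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

An inequality of a linear system is uniformly saturated when every solvable linear program over the system has an optimal solution at which that inequality is active. This paper asks whether the property passes to some increasing sequence of finite subsystems whose solution sets decrease to the given one. For Farkas–Minkowski systems it does in at most three variables, and it can fail in four or more. We also construct systems in five variables, with quadratic coefficients on a square and a parameter $\kappa>0$, in which an inequality is uniformly saturated for every $\kappa$, whereas such a sequence exists if and only if $\kappa$ is an integer. For noninteger $\kappa$ and small $\delta$, every finite $\delta$-dense grid on the square creates at least a constant times $\delta^{-2}$ extreme points bounded away from the hyperplane of the inequality.

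**Key Words:** linear systems, uniform saturation, semi-infinite programming, discretization.

**AMS subject classification:** 15A39, 52A27, 90C05, 90C34.

## 1 Introduction

Let $\sigma=\{a_t'x\ge b_t,\ t\in T\}$ be a linear inequality system in $\mathbb R^n$, with an arbitrary index set $T$ and a nonempty solution set $F$. Fix $s\in T$ with $a_s\ne0_n$, and put $H_s:=\{x\mid a_s'x=b_s\}$ and $F^s:=F\cap H_s$.

Following Goberna et al. (2005), $s$ is *uniformly saturated* (US) in $\sigma$ if every nonzero linear function attaining its minimum on $F$ has a minimizer in $H_s$. It is *uniformly strongly saturated* (USS) if all these minimizers lie in $H_s$, and *weakly uniformly saturated* (WUS) if it is US but not USS. That paper characterizes the USS inequalities through the coefficients of $\sigma$, and the WUS ones through the geometry of $F$. Its statements are the same for finite and infinite $T$, which suggests that the infinite case might reduce to the finite one.

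For $s\in S\subset T$, let $\sigma(S)$ be the subsystem indexed by $S$ and $F(S)$ its solution set. A *discretization* of $\sigma$ is a sequence of finite sets $S_1\subset S_2\subset\dots\subset T$ with $s\in S_1$ and $\bigcap_rF(S_r)=F$. Discretizations always exist, by the Lindelöf property. We call $s$ *discretely uniformly saturated* (DUS) if there is a discretization such that $s$ is US in every $\sigma(S_r)$. The sets $S_r$ may be chosen with full knowledge of $\sigma$.

The natural setting is that of *Farkas–Minkowski* (FM) systems, in which every linear consequence is already a consequence of a finite subsystem. In such a system, redundancy of $s$ is witnessed by a finite subsystem, and so is the inclusion $F\subset H_s$.

**Proposition 1.1.** *(i) If $s$ is DUS in $\sigma$, then it is US in $\sigma$.*

*(ii) If $\sigma$ is FM and $s$ is USS in $\sigma$, then $s$ is DUS in $\sigma$.*

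*Proof.* (i) Passing to $\operatorname{span}\{a_t,\ t\in T\}$, we may suppose that $F$ contains no lines. Let $\bar x$ be the only minimizer on $F$ of $c'x$, with $c\neq0_n$. The closed convex sets $\{x\in F(S_r)\mid c'x\le c'\bar x\}$ decrease to $\{\bar x\}$, so they eventually lie in any given ball around $\bar x$. For large $r$ they contain a minimizer of $c'x$ on $F(S_r)$ lying in $H_s$. Thus $\bar x\in H_s$. Exposed points are dense among extreme points, so Proposition 3.1 in Goberna et al. (2005) applies.

(ii) By Proposition 4.1 in the same paper, either $F=F(\{s\})$, and we take $S_r=\{s\}$, or $F\subset H_s$. In the second case $F(S)\subset H_s$ for some finite $S\ni s$, and any discretization starting with $S$ works. $\square$

Our aim is to determine how far (ii) extends to the WUS inequalities. Section 3 proves that US and DUS coincide for FM systems with $n\le3$. Section 4 gives an FM counterexample for each $n\ge4$, with a countable compact index set. Section 5 studies the system in $\mathbb R^5$ formed by $z_1+z_2\ge1$ (the index $s$), $z_1\ge0$, $z_2\ge0$ and

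$$x_0+x_1t_1+x_2t_2+(\kappa+1)t_2^2\,z_1+\bigl(\kappa t_1+(\kappa+1)t_2\bigr)^2z_2\ \ge\ (\kappa+1)t_2^2-\kappa t_1^2,\quad t\in[0,1]^2. \tag{1}$$

Here $s$ is US for all $\kappa>0$, and it is DUS exactly when $\kappa$ is an integer. For the other values of $\kappa$ we bound from below the number of extreme points off $H_s$ created by any sufficiently fine grid. The failure persists on a $C^2$-open set of systems of the same form.

We know of no earlier work on the discretization of uniform saturation. The closest results concern convex bodies and convex functions. Balashov and Repovš (2011) observe that, from dimension three on, outer approximation on a given grid of normals need not commute with Minkowski addition, and they bound the discrepancy. Choné and Le Meur (2001) prove that convex piecewise linear functions on many prescribed families of meshes cannot approximate all convex functions (see also Aguilera and Morin (2009)). In those works the grids are given first. Our systems are fixed first and defeat every sufficiently fine grid.

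In the positive direction, Aleksandrov's theorem approximates finitely many convex bodies by polytopes with a common normal fan (Schneider (2014), Section 2.4). It does so by choosing the right-hand sides freely, which a subsystem cannot do.

## 2 Preliminaries

We write $\operatorname{conv}X$ and $\operatorname{cone}X$ for the convex and conical hulls of $X$. For a convex set $C$, $O^+C$ is its recession cone and $h_C(u):=\sup_{y\in C}u'y$ its support function. The closed disc with centre $y$ and radius $r$ is $\mathbb B(y,r)$.

Two results of Goberna et al. (2005) are used throughout. The first is their Proposition 3.1.

**(A)** If $F$ contains no lines, then $s$ is US if and only if all the extreme points of $F$ lie in $H_s$.

**(B)** $s$ is US if and only if $F=F^s+O^+F$.

The direct implication in (B) combines their Propositions 4.1, 5.1 and 5.2. The converse holds because an objective bounded below on $F$ is nonnegative on $O^+F$.

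From Goberna and López (1998) we take the following facts. In an FM system, every consequence $a'x\ge b$ satisfies $a=\sum\lambda_ta_t$ and $b\le\sum\lambda_tb_t$ for finitely many $\lambda_t>0$. A system is *continuous* if $T$ is compact and $(a_t,b_t)$ depends continuously on $t$. A continuous system with a Slater point (one satisfying every inequality strictly) is FM.

We identify $x=(x_0,x_1,x_2)'\in\mathbb R^3$ with the affine function $x(t):=x_0+x_1t_1+x_2t_2$. The next statement is the sandwich form of Fenchel's duality theorem (Rockafellar (1970), Section 31).

**(C)** Let $\varphi,\psi$ be continuous convex functions on a convex polygon with nonempty interior. If $x+\varphi+\psi\ge0$ there, then $x=x^1+x^2$ with $x^1+\varphi\ge0$ and $x^2+\psi\ge0$ there.

Let $N\subset\mathbb R^2$ be finite and not contained in a line. For $\varphi:N\to\mathbb R$ and $y\in\operatorname{conv}N$, put

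$$\varphi_N(y):=\min\Bigl\{\sum_{t\in N}\lambda_t\varphi(t)\ \Big|\ \lambda_t\ge0,\ \sum\lambda_t=1,\ \sum\lambda_tt=y\Bigr\}.$$

This is a convex piecewise affine function, and $(\varphi+\psi)_N\ge\varphi_N+\psi_N$. By linear programming duality,

$$-\varphi_N(y)=\min\{x(y)\mid x+\varphi\ge0\text{ on }N\}. \tag{2}$$

**Lemma 2.1.** *Let $f,g:N\to\mathbb R$, $y\in\operatorname{conv}N$, $0\le\alpha<\beta$ and*
$$P:=\{(x,\zeta)\in\mathbb R^4\mid\zeta\ge0,\ x+f+\zeta g\ge0\text{ on }N\}.$$
*If $\zeta\mapsto(f+\zeta g)_N(y)$ is not affine on $[\alpha,\beta]$, then $P$ has an extreme point with $\alpha<\zeta<\beta$ such that $y$ is a convex combination of the points of $N$ active at it.*

*Proof.* By (2), $-(f+\zeta g)_N(y)$ is the minimum of $x(y)$ on the section of $P$ at $\zeta$. It is convex and piecewise affine in $\zeta$, with a break point $\zeta^*\in\,]\alpha,\beta[$. Hence, for a suitable $\gamma$, the minimizers of $x(y)+\gamma\zeta$ on $P$ form a nonempty face on which $\zeta=\zeta^*$. This face has an extreme point, since $P$ contains no lines. Complementary slackness in (2) gives the last assertion. $\square$

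From now on $D:=[0,1]^2$. A set $N\subset D$ is *$\delta$-dense* if every point of $D$ is within distance $\delta$ of $N$. Define

$$e(y):=(\|\cdot\|^2)_N(y)-\|y\|^2=\min\sum_{t\in N}\lambda_t\|t-y\|^2,$$

the minimum being over the same weights as above. Clearly $e(y)\ge\operatorname{dist}(y,N)^2$, and $e=0$ on $N$.

**Lemma 2.2.** *Let $N\subset D$ be finite and not contained in a line.*

*(i) If $N$ is $\delta$-dense and $\mathbb B(y,\delta)\subset D$, then $y\in\operatorname{conv}N$ and $e(y)\le4\delta^2$.*

*(ii) If $\varphi\in C^2(D)$ and all the eigenvalues of $\frac12\nabla^2\varphi$ lie in $[c_1,c_2]$, with $c_1\ge0$, then $c_1e\le\varphi_N-\varphi\le c_2e$ on $\operatorname{conv}N$.*

*Proof.* (i) For each unit vector $w$ there is $t\in N$ within distance $\delta$ of $y+\delta w$. It satisfies $w'(t-y)\ge0$ and $\|t-y\|\le2\delta$. By separation, $y\in\operatorname{conv}(N\cap\mathbb B(y,2\delta))$.

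(ii) By Taylor's formula at $y$, the number $\sum\lambda_t\varphi(t)-\varphi(y)$ lies between $c_1$ and $c_2$ times $\sum\lambda_t\|t-y\|^2$. Now minimize over the weights. $\square$

## 3 Systems in at most three variables

**Proposition 3.1.** *Let $\sigma$ be FM, with $n\le3$, and let $s$ be US in $\sigma$. Then every finite subset of $T$ is contained in a finite set $S\ni s$ such that $s$ is US in $\sigma(S)$. In particular, $s$ is DUS in $\sigma$.*

*Proof.* If $F\subset H_s$, it suffices to add finitely many inequalities implying this inclusion. Suppose then that $F\not\subset H_s$. After adding unused variables and changing coordinates, we may assume that the variables are $(y,z)\in\mathbb R^2\times\mathbb R$, that $s$ reads $z\ge0$, and that $t$ reads $u_t'y\le\beta_t+\gamma_tz$.

By (B), the sets $C:=\{y\mid(y,0)\in F\}$ and $B:=\{y\mid(y,1)\in O^+F\}$ are nonempty, and the section of $F$ at $z\ge0$ is $C+zB$. So $u'y\le\beta+\gamma z$ is a consequence of $\sigma$ if and only if $\beta\ge h_C(u)$ and $\gamma\ge h_B(u)$. Call $t$ *tight* if $\beta_t=h_C(u_t)$ and $\gamma_t=h_B(u_t)$.

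First we reduce to tight indices. Each inequality $t$ follows from $z\ge0$ and the consequence $u_t'y\le h_C(u_t)+h_B(u_t)z$. Since $\sigma$ is FM, there are finitely many $i\in T$ and $\lambda_i>0$ with

$$u_t=\sum\lambda_iu_i,\qquad h_C(u_t)\ge\sum\lambda_i\beta_i,\qquad h_B(u_t)=\sum\lambda_i\gamma_i.$$

Sublinearity of $h_C$ and $h_B$ forces all these $i$ to be tight. Those with $u_i=0_2$ read $0\le0$ and can be dropped. Hence the given finite set lies in a finite set $S\ni s$ with $F(S)=F(U\cup\{s\})$, where $U$ is a finite set of tight indices with $u_t\ne0_2$.

Now let $\gamma z-w'y$ attain its minimum on $F(S)$. Then $w\in\operatorname{cone}\{u_t,\ t\in U\}$. Fix $z\ge0$ and put $h:=h_C+zh_B$. We compute the maximum of $w'y$ on the section

$$\{y\mid u_t'y\le h(u_t),\ t\in U\}\supset C+zB.$$

If $w=0_2$, the maximum is $0$. If $w=\lambda u_t$ with $\lambda>0$ and $t\in U$, it is $\lambda h(u_t)$.

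Otherwise $w=\lambda_1u_1+\lambda_2u_2$, with $\lambda_1,\lambda_2>0$, for two linearly independent vectors $u_1,u_2$ among the $u_t$, $t\in U$. We can choose them so that no other of these vectors is interior to their cone. Let $y^*$ solve $u_i'y^*=h(u_i)$, $i=1,2$. Any other of the vectors is $u=\alpha_1u_1+\alpha_2u_2$ with, say, $\alpha_2\le0$. Sublinearity gives

$$\alpha_1h(u_1)\le h(u)-\alpha_2h(u_2)\ \text{ if }\alpha_1>0,\qquad 0\le h(u)-\alpha_1h(u_1)-\alpha_2h(u_2)\ \text{ if }\alpha_1\le0.$$

In both cases $u'y^*\le h(u)$. So $y^*$ is feasible, and the maximum is $\lambda_1h(u_1)+\lambda_2h(u_2)$.

Thus the minimum of the objective on the section at $z$ is an affine function of $z\ge0$. Being bounded below, it is smallest at $z=0$. Hence $s$ is US in $\sigma(S)$.

Finally, choose a countable subsystem with solution set $F$ and add its indices one at a time, enlarging as above after each addition. This shows that $s$ is DUS. $\square$

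**Remark 3.1.** The FM assumption cannot be dropped. In $\{z\ge0;\ -z\ge-1/t,\ t=1,2,\dots\}$ the first inequality is US, but it is not US in any finite subsystem that contains another inequality.

## 4 Systems in four variables

We use an infinite triangulation that spirals towards a point. The rapidly decreasing heights placed on its vertices are a standard device for regular triangulations (De Loera et al. (2010)).

Take affinely independent points $p_0,p_1,p_2\in\mathbb R^2$ and define

$$7p_{j+3}=4p_j-p_{j+1}+4p_{j+2},\qquad j\ge0. \tag{3}$$

Any three consecutive points are affinely independent. The characteristic polynomial is $(\lambda-1)(7\lambda^2+3\lambda+4)$, whose nonreal roots have modulus less than $1$. So $p_j$ converges to a point $p_\infty$. By (3),

$$o_j:=\tfrac12(p_j+p_{j+2})=\tfrac18(p_{j+1}+7p_{j+3}). \tag{4}$$

Hence $Q_j:=\operatorname{conv}\{p_j,\dots,p_{j+3}\}$ is a quadrilateral whose diagonals cross at $o_j$.

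The barycentric coordinates of $p_{j+4},\dots,p_{j+7}$ with respect to $(p_j,p_{j+1},p_{j+2})$ are

$$\frac{(16,24,9)}{49},\quad\frac{(36,103,204)}{343},\quad\frac{(816,48,1537)}{2401},\quad\frac{(6148,4175,6484)}{16807}.$$

The first of these shows that each $p_k$, $k\ge4$, is a convex combination of $p_{k-4},p_{k-3},p_{k-2}$. Induction and passage to the limit then give:

**(P)** For $j+4\le k\le\infty$, the barycentric coordinates of $p_k$ with respect to $(p_j,p_{j+1},p_{j+2})$ all exceed $1/51$.

The same list yields the identities

$$\begin{aligned}28p_{j+4}&=4p_j+15p_{j+1}+9p_{j+3},\\ 68p_{j+4}&=20p_j+27p_{j+1}+21p_{j+5},\\ 803p_{j+3}+1104p_{j+4}&=192p_j+1715p_{j+7}.\end{aligned} \tag{5}$$

Let $T_0:=\{p_0,p_1,\dots,p_\infty\}$ and $\rho:=10^{-3}$. Define continuous functions on $T_0$ by

$$f(p_k):=\rho^{\,k-(-1)^k},\qquad g(p_k):=\rho^{\,k+(-1)^k},\qquad f(p_\infty)=g(p_\infty):=0.$$

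**Proposition 4.1.** *Let $s$ be the index of the first inequality of the system in $\mathbb R^4$*
$$\sigma=\{z\ge0;\ \ x(t)+f(t)+zg(t)\ge0,\ t\in T_0\}.$$

*(i) $\sigma$ is continuous and has a Slater point, and $s$ is US in $\sigma$.*

*(ii) If $N\subset T_0$ is finite and contains $p_0,\dots,p_3$, then $s$ is not US in $\sigma(N\cup\{s\})$.*

*(iii) $s$ is not DUS in $\sigma$.*

*Proof.* (i) The point $x=(1,0,0)'$, $z=1$ is a Slater point. By the first identity in (5), $Q_j$ is tiled by $Q_{j+1}$ and the triangles

$$\Delta_j:=\operatorname{conv}\{p_j,p_{j+1},p_{j+4}\},\qquad\widetilde\Delta_j:=\operatorname{conv}\{p_j,p_{j+3},p_{j+4}\}.$$

These triangles therefore triangulate $Q_0\setminus\{p_\infty\}$. The interior edges are:

- $[p_j,p_{j+4}]$, between $\Delta_j$ and $\widetilde\Delta_j$;
- $[p_{j+1},p_{j+4}]$, between $\Delta_j$ and $\widetilde\Delta_{j+1}$;
- $[p_{j+3},p_{j+4}]$, between $\widetilde\Delta_j$ and $\Delta_{j+3}$.

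Let $h\in\{f,g\}$, and extend it continuously to $Q_0$, affinely on each triangle. Convexity across the three kinds of edges amounts, respectively, to the three relations (5) with each $p_k$ replaced by $h(p_k)$ and "$=$" by "$\le$". These hold because $0<h(p_k)\le\rho h(p_j)$ for $j+3\le k<\infty$.

A segment in $Q_0\setminus T_0$ meets finitely many triangles, so $h$ is convex on it. By density and continuity, $h$ is convex on $Q_0$.

If $(x,z)\in F$, then $x+f+zg\ge0$ on all of $Q_0$. By (C), $(x,z)=(x^1,0)+(x^2,z)$ with $(x^1,0)\in F^s$ and $(x^2,z)\in O^+F$. So $s$ is US, by (B).

(ii) Let $p_{j+4}$, $j\ge0$, be the first term of the sequence that is missing from $N$. One of the functions $f,g$ takes the values $\rho^{j+1},\rho^{j+3}$ at $p_j,p_{j+2}$. The other takes the values $\rho^{j+2},\rho^{j+4}$ at $p_{j+1},p_{j+3}$. By (4),

$$f_N(o_j)+g_N(o_j)\le\rho^j(\rho+\rho^2). \tag{6}$$

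Let $\xi_1,\xi_2,\xi_3$ be the barycentric coordinates with respect to $(p_{j+1},p_{j+2},p_{j+3})$, and put $\xi:=\xi_1-51\xi_2$. Its values at these three points are $1,-51,0$, and $\xi(o_j)=1/8$. By (P), $\xi(p_k)\le0$ for $j+5\le k\le\infty$.

Reading (3) backwards, $|\xi(p_k)|$ is at most three times the largest of the next three absolute values. So, for $k\le j+1$,

$$\frac{\rho^j}{51}\,\xi(p_k)\le\rho^j\,3^{\,j+1-k}\le\rho^{k-1}\le(f+g)(p_k).$$

Since $p_{j+4}\notin N$, the affine function $\rho^j\xi/51$ is at most $f+g$ on all of $N$. Together with (6), this gives

$$(f+g)_N(o_j)\ge\rho^j/408>f_N(o_j)+g_N(o_j).$$

If $s$ were US in the subsystem, (B) would split each $x$ with $x+f+g\ge0$ on $N$ as $x^1+x^2$, with $x^1+f\ge0$ and $x^2+g\ge0$ on $N$. Then (2) would give $(f+g)_N\le f_N+g_N$, a contradiction.

(iii) For $i\le3$, the vertex $p_i$ of $Q_0$ can be strictly separated from the compact set $T_0\setminus\{p_i\}$. A large multiple of the separating affine function, with $z=0$, violates only the inequality $p_i$. Thus every discretization eventually contains $p_0,\dots,p_3$, and (ii) applies. $\square$

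**Corollary 4.1.** *The properties US and DUS coincide for all FM systems in $\mathbb R^n$ if and only if $n\le3$.*

*Proof.* Combine Propositions 1.1, 3.1 and 4.1, adding unused variables when $n>4$. $\square$

## 5 Smooth systems in five variables

To a triple $\theta=(q,g_1,g_2)$ of functions in $C^2(D)$ we attach the system

$$\sigma_\theta:=\{z_1+z_2\ge1;\ z_1\ge0;\ z_2\ge0;\ \ x(t)+q(t)+z_1g_1(t)+z_2g_2(t)\ge0,\ t\in D\},$$

with $s$ the index of the first inequality. It is continuous and has a Slater point, so it is FM. For finite $N\subset D$, let $\sigma_\theta[N]$ consist of the first three inequalities and those with $t\in N$, and let $F_\theta[N]$ be its solution set.

Put $f_i:=q+g_i$. We call $\theta$ *admissible* if $f_1,g_1,f_2,g_2$ are convex.

Given $\kappa>0$, consider the linear forms

$$\ell_1:=t_1,\qquad\ell_2:=t_2,\qquad\ell_3:=t_1+t_2,\qquad\ell_4:=\kappa t_1+(\kappa+1)t_2$$

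and the quadratic forms

$$\omega_1:=\kappa\ell_1^2,\qquad\omega_2:=(\kappa+1)\ell_2^2,\qquad\omega_3:=\kappa(\kappa+1)\ell_3^2,\qquad\omega_4:=\ell_4^2.$$

They satisfy $\omega_1-\omega_2=\omega_3-\omega_4$. The triple $\theta_\kappa:=(\omega_1-\omega_2,\omega_2,\omega_4)$ gives the system (1). It is admissible, since $(f_1,g_1,f_2,g_2)=(\omega_1,\omega_2,\omega_3,\omega_4)$.

**Proposition 5.1.** *If $\theta$ is admissible, then $s$ is WUS in $\sigma_\theta$.*

*Proof.* Let $(x,z)\in F$, $\zeta:=z_1+z_2-1$ and $\bar z:=z/(1+\zeta)$. Then

$$q+z_1g_1+z_2g_2=(\bar z_1f_1+\bar z_2f_2)+\zeta(\bar z_1g_1+\bar z_2g_2). \tag{7}$$

By (C), $(x,z)=(x^1,\bar z)+(x^2,\zeta\bar z)\in F^s+O^+F$, so $s$ is US. Since $F$ is neither a halfspace nor contained in $H_s$, the index $s$ is not USS (Goberna et al. (2005), Proposition 4.1). $\square$

The next proof rests on the classical link between lattice parallelograms and binary quadratic forms, which Mirebeau (2016) exploits for convex functions on grids.

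**Proposition 5.2.** *Let $\kappa$ and $m$ be positive integers, and let $N=D\cap\frac1m\mathbb Z^2$. Then $s$ is US in $\sigma_{\theta_\kappa}[N]$.*

*Proof.* By (A), it suffices to exclude an extreme point $(x,z)$ with $z_1+z_2>1$. At such a point the quadratic form $q_z:=q+z_1g_1+z_2g_2$ is positive definite, by (7). Let $I\subset N$ be the set of active points.

The function $x+q_z$ is strictly convex, nonnegative on $N$ and zero on $I$. So no point of $N$ is a proper convex combination of distinct points of $I$. In particular, no two points of $I$ are congruent modulo $\frac2m\mathbb Z^2$, whence $|I|\le4$. Since at least five inequalities are active, $|I|=4$ and exactly one of $z_1,z_2$ vanishes. Let $z_i$ be the other one.

The points of $I$ are in convex position. Any three of them span a triangle with no further lattice points, whose area is $1/(2m^2)$ by Pick's theorem. Therefore $I$ is the vertex set of a parallelogram,

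$$I=p+\tfrac1m\{0_2,u,v,u+v\},\qquad u,v\in\mathbb Z^2,\quad|\det(u,v)|=1.$$

Let $(\ell,\tilde\ell)$ be $(\ell_1,\ell_2)$ if $i=1$ and $(\ell_3,\ell_4)$ if $i=2$. By (7), $q_z=\alpha\ell^2+\beta\tilde\ell^2$ with $\alpha,\beta>0$. Since $q_z$ agrees with an affine function on $I$,

$$\alpha\,\ell(u)\ell(v)+\beta\,\tilde\ell(u)\tilde\ell(v)=0. \tag{8}$$

The pair $(\ell,\tilde\ell)$ has integer coefficients and determinant $1$. Hence $\ell(u)\tilde\ell(v)$ and $\tilde\ell(u)\ell(v)$ are consecutive integers, and their product is nonnegative. So the two terms in (8) cannot have opposite signs, and both vanish.

It follows that $g_i$, a multiple of $\tilde\ell^2$, agrees on $I$ with an affine function $\tilde x$. Adding $\lambda$ to $z_i$ and $-\lambda\tilde x$ to $x$ then keeps every active inequality active, for all real $\lambda$. This contradicts the extremality of $(x,z)$. $\square$

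The next lemma shows where integrality is forced. Sets closed under extrapolation with a fixed ratio, which appear in its proof, were studied by Pinch (1985).

**Lemma 5.1.** *Let $Z=A_1\times A_2\ne\mathbb R^2$, where $A_1,A_2\subset\mathbb R$ are closed and have at least two points each. If also $Z=\ell_3^{-1}(A_3)\cap\ell_4^{-1}(A_4)$ for some $A_3,A_4\subset\mathbb R$, then $\kappa$ is an integer.*

*Proof.* Let $(a,b)$ and $(\bar a,\bar b)$ belong to $Z$. The point with the same value of $\ell_3$ as the first and the same value of $\ell_4$ as the second also belongs to $Z$. This point is

$$\bigl(a+\kappa(a-\bar a)+(\kappa+1)(b-\bar b),\ \ b-\kappa(a-\bar a)-(\kappa+1)(b-\bar b)\bigr).$$

Taking $\bar a=a$ gives $A_1+(\kappa+1)(A_2-A_2)\subset A_1$. So $A_2=\mathbb R$ would imply $Z=\mathbb R^2$, and hence $A_2\ne\mathbb R$.

Let $G\ne\{0\}$ be the additive group generated by $A_1-A_1$, and take $\bar b=b$. The second coordinate gives $A_2+\kappa G\subset A_2$. As $A_2$ is nonempty, closed and proper, $G$ is not dense in $\mathbb R$, so it is infinite cyclic. The first coordinate gives $\kappa(a-\bar a)\in A_1-A_1$ for all $a,\bar a\in A_1$. Thus $\kappa G\subset G$, and $\kappa\in\mathbb Z$. $\square$

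**Lemma 5.2.** *For each noninteger $\kappa>0$ there exist $\eta>0$ and $L\ge2$ with the following property. Let $\varphi_1,\dots,\varphi_4\in C^2(D)$ be convex, with $\|\nabla^2\varphi_i-\nabla^2\omega_i\|\le\eta$ on $D$. Let $N\subset D$ be finite and $\delta$-dense, and let $\mathbb B(y^0,L\delta)\subset D$. Then, at some point of $\mathbb B(y^0,L\delta/2)$,*
$$(\varphi_1+\varphi_2)_N>(\varphi_1)_N+(\varphi_2)_N\quad\text{or}\quad(\varphi_3+\varphi_4)_N>(\varphi_3)_N+(\varphi_4)_N. \tag{9}$$

*Proof.* Suppose not. For each $r\in\mathbb N$ take a counterexample with $\eta=1/r$ and $L=10r$, omitting $r$ from the notation. Both relations in (9) are then equalities throughout $W:=\mathbb B(y^0,5r\delta)$.

Put $e_i:=(\varphi_i)_N-\varphi_i$. The forms $\omega_1+\omega_2$ and $\omega_3+\omega_4$ are positive definite. By Lemma 2.2 there are $c_1,c_2>0$, independent of $r$, such that for large $r$

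$$e\le4\delta^2,\qquad0\le e_i\le c_2e,\qquad e_1+e_2\ge c_1e,\qquad e_3+e_4\ge c_1e\qquad\text{on }W. \tag{10}$$

The grid may be much finer in some places than in others, so we first select a scale, as in Ekeland (1974). Take $y^1\in\mathbb B(y^0,\delta)\setminus N$, and let $y^*$ maximize $\sqrt{e(y)}-\|y-y^1\|/r$ on $W$. The maximum is positive. Hence $h:=\sqrt{e(y^*)}$ satisfies $0<h\le2\delta$, and $\|y^*-y^1\|\le2r\delta$. It follows that $\mathbb B(y^*,rh)\subset W$. On this disc, maximality gives

$$\sqrt{e(y)}\le h+\|y-y^*\|/r\le2h. \tag{11}$$

Now we rescale. For $\|w\|\le r$ put

$$E_i^r(w):=\frac{e_i(y^*+hw)}{h^2},\qquad\psi_i^r(w):=\frac{\varphi_i(y^*+hw)-\varphi_i(y^*)-h\nabla\varphi_i(y^*)'w}{h^2}.$$

Then $0\le E_i^r\le4c_2$ and $|\psi_i^r(w)-\omega_i(w)|\le\|w\|^2/(2r)$. Moreover, $E_i^r+\psi_i^r$ is convex, because $(\varphi_i)_N$ is. Locally bounded sequences of convex functions have locally uniformly convergent subsequences (Rockafellar (1970), Theorem 10.9). So, along a subsequence, each $E_i^r$ converges locally uniformly to a bounded continuous function $E_i\ge0$ on $\mathbb R^2$, with $E_i+\omega_i$ convex.

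On a line where $\ell_i$ is constant, $\omega_i$ is constant too. There $E_i$ is convex and bounded, hence constant. Thus $E_i$ is a function of $\ell_i$ alone.

By (10), each of $E_1+E_2$ and $E_3+E_4$ is at most $2c_2/c_1$ times the other. Consequently

$$Z:=\{E_1=E_2=0\}=\{E_3=E_4=0\}$$

is a closed set with both product forms required in Lemma 5.1. It omits the origin, since $(E_1+E_2)(0_2)\ge c_1$.

Finally, fix $w\in\mathbb R^2$. By (11), for large $r$ there is $w^r\in\mathbb B(w,2)$ with $y^*+hw^r\in N$. Then $E_i^r(w^r)=0$ for all $i$, so any cluster point of $(w^r)$ lies in $Z$. Thus $Z$ meets every disc of radius $2$, and its two factors are infinite. Lemma 5.1 gives $\kappa\in\mathbb Z$, a contradiction. $\square$

**Proposition 5.3.** *For each noninteger $\kappa>0$ there exists $\varepsilon>0$ with the following property. Let $\theta$ be admissible, and let the Hessians of its three components be within $\varepsilon$ of those of $\theta_\kappa$ on $D$. Then:*

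*(i) For every $\delta\in\,]0,\varepsilon]$ and every finite $\delta$-dense set $N\subset D$, the polyhedron $F_\theta[N]$ has at least $\varepsilon\delta^{-2}$ extreme points with $z_1+z_2\ge1+\varepsilon$.*

*(ii) $s$ is US but not DUS in $\sigma_\theta$.*

*Proof.* (i) Let $\eta$ and $L$ be as in Lemma 5.2. Fix $\tau\in\,]0,1[$, depending only on $\kappa$, so small that for all small $\varepsilon$ the convex functions

$$\varphi_1:=f_1+\tau g_1,\quad\varphi_2:=\tau f_1+g_1,\quad\varphi_3:=f_2+\tau g_2,\quad\varphi_4:=\tau f_2+g_2$$

satisfy the hypothesis of that lemma.

Each disc $\mathbb B(y^0,L\delta)\subset D$ then provides a point $y\in\mathbb B(y^0,L\delta/2)$ and an index $i\in\{1,2\}$ such that $\mu(\zeta):=(f_i+\zeta g_i)_N(y)$ satisfies

$$(1+\tau)\mu(1)>\mu(\tau)+\tau\mu(1/\tau).$$

So $\mu$ is not affine on $[\tau,1/\tau]$. The face $z_{3-i}=0$ of $F_\theta[N]$ is the polyhedron of Lemma 2.1 for $(f_i,g_i)$, with $\zeta=z_i-1$. That lemma gives an extreme point $(x,z)$ of $F_\theta[N]$ with $\zeta=z_1+z_2-1\in\,]\tau,1/\tau[$. The convex function $\Pi:=x+f_i+\zeta g_i$ is nonnegative on $N$. It satisfies $\Pi(y)\le0$, because $y$ is a convex combination of its zeros.

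It remains to show that distant discs give different extreme points. The Hessian of $\Pi$ lies between $\tau$ and $1/\tau$ times that of $f_i+g_i$. For small $\varepsilon$, the eigenvalues of $\frac12\nabla^2\Pi$ therefore lie in an interval $[c_3,c_4]$, with $c_3>0$, that depends only on $\kappa$.

Suppose that $y$ and $\tilde y$ lead to the same extreme point. Since $\Pi_N\ge0$, Lemma 2.2 and strong convexity give

$$-4c_4\delta^2\le\Pi\Bigl(\frac{y+\tilde y}2\Bigr)\le-\frac{c_3}4\|y-\tilde y\|^2.$$

Thus $\|y-\tilde y\|\le M\delta$, where $M:=4\sqrt{c_4/c_3}$.

For $\delta\le1/(4L)$, the square $[\frac14,\frac34]^2$ contains at least $(2(L+M+1)\delta)^{-2}$ centres $y^0$ whose mutual distances exceed $(L+M)\delta$. Their discs lie in $D$ and yield distinct extreme points. It suffices to require, in addition, that $\varepsilon$ be at most $\tau$, $1/(4L)$ and $(2(L+M+1))^{-2}$.

(ii) The index $s$ is US by Proposition 5.1. Let $(S_r)$ be any discretization. The inequalities $z_1\ge0$ and $z_2\ge0$ are nonredundant, as one sees by taking $x_0$ large. So their indices eventually belong to $S_r$.

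Moreover, $\bigcup_r(S_r\cap D)$ is dense in $D$. Otherwise it misses a neighbourhood of some $y\in D$. Take $z=(2,0)'$, and let $-x$ be the tangent affine function of the strongly convex function $f_1+g_1$ at $y$, increased by a small positive constant. Then $(x,z)$ lies in every $F(S_r)$ but not in $F$, which is impossible.

By compactness, $S_r\cap D$ is $\varepsilon$-dense for large $r$. By (i) and (A), $s$ is not US in $\sigma_\theta(S_r)$. $\square$

**Corollary 5.1.** *(i) For $\kappa>0$, the index $s$ is DUS in $\sigma_{\theta_\kappa}$ if and only if $\kappa$ is an integer.*

*(ii) The triples $\theta$ for which $s$ is US but not DUS in $\sigma_\theta$ contain a nonempty open subset of $C^2(D)^3$.*

*Proof.* (i) Apply Proposition 5.2 with $m=2^r$, $r\in\mathbb N$, and Proposition 5.3.

(ii) Add a small positive multiple of $\|t\|^2$ to the components $g_1,g_2$ of $\theta_{1/2}$. The four functions $f_i,g_i$ become strongly convex. So every triple close enough to the new one is admissible and satisfies the hypothesis of Proposition 5.3. $\square$

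**Remark 5.1.** For rational noninteger $\kappa$, the order $\delta^{-2}$ in Proposition 5.3 is best possible for $\theta_\kappa$. Take $N=D\cap\frac1m\mathbb Z^2$ and follow the proof of Proposition 5.2. An extreme point off $H_s$ must have $i=2$, and the two terms of (8) must have opposite signs. Then $\ell_3(u)\ell_4(v)$ and $\ell_4(u)\ell_3(v)$ have opposite signs and differ by $1$, so both have absolute value less than $1$. Their four factors are nonzero integer multiples of a fixed rational number, so only finitely many pairs $(u,v)$ can occur. Since $p,u,v$ determine the extreme point, there are $O(m^2)$ such points.

**Remark 5.2.** (a) The constant $\varepsilon$ comes from a compactness argument, and we have no explicit value for it.

(b) The four-variable quadratic analogue behaves differently. Consider $\{z\ge0;\ x(t)+f(t)+zg(t)\ge0,\ t\in D\}$, where $f,g$ are positive semidefinite quadratic forms and $f+g$ is positive definite. Choose independent linear forms $\ell,\tilde\ell$ that diagonalize both. The proof of Proposition 5.2, applied to the grids $\{t\in D\mid\ell(t),\tilde\ell(t)\in2^{-r}\mathbb Z\}$ for large $r$, shows that $z\ge0$ is DUS. We do not know whether this remains true for all continuous convex functions $f,g$ on $D$.
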